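# CENTRAL LIMIT THEOREMS FROM THE VARIANCE RATE FOR RANDOM SHIFTS OF TYPICAL QUASI-MONTE CARLO POINT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized quasi-Monte Carlo can split a budget of $n$ integrand evaluations into about $n^{1-c}$ randomizations of $n^c$ points. Nakayama and Tuffin assume that one randomization of $m$ points has standard deviation $m^{-\alpha_*+o(1)}$, with $1/2<\alpha_*<\infty$. Their conditions on the integrand then give a central limit theorem and an asymptotically valid confidence interval for $c$ below thresholds that are usually less than 1. We remove these thresholds for random shifts of typical point sets. For a fixed square-integrable integrand and almost every Kronecker or base-2 digital sequence, the rate assumption alone gives both conclusions for every $c\in(0,1)$. The same holds for all but a vanishing fraction of rank-1 lattices, if the rate holds in probability along all integers $m$ and the Fourier coefficients decay at some polynomial rate. We also bound the coverage error, and show that the result cannot extend to every digital sequence.

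## 1 INTRODUCTION

Many simulation studies seek the integral $\mu$ of a function $h$ over the unit cube. *Randomized quasi-Monte Carlo* (RQMC) averages $h$ over $r$ independent randomizations of $m$ evenly spread points, and reports a *confidence interval* (CI) built from the $r$ replicates. Accuracy favors spending the budget $n\approx mr$ on $m$. But the CI rests on a *central limit theorem* (CLT), which may need a large $r$.

Loh (2003) proves a CLT with $r$ fixed for nested scrambling of $(0,m,s)$-nets and smooth integrands. For randomly shifted lattices, L'Ecuyer et al. (2010) find non-Gaussian limits when $r$ is fixed. Nakayama and Tuffin (2021) therefore let both $m$ and $r$ grow; see also Nakayama and Tuffin (2024). They take $(m,r)=(n^c,n^{1-c})$ and suppose that one replicate has standard deviation $m^{-\alpha_*+o(1)}$, with $\alpha_*>1/2$. For bounded $h$, they obtain a CLT when $c<1/(2\alpha_*+1)$ and an *asymptotically valid CI* (AVCI) when $c<1/(4\alpha_*+1)$. Finite Hardy-Krause variation raises the thresholds to $1/(2\alpha_*-1)$ and $1/(4\alpha_*-3)$. They can allow every $c<1$ if a standardized moment of the replicate stays bounded, a hypothesis they note may be hard to check. Other recent work changes the interval, using quantiles for very smooth integrands (Pan 2025) or conservative bounds for bounded ones (Jain et al. 2025). Owen (2026) surveys the area.

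We show that for typical point sets, the rate assumption itself controls the higher moments. We study random shifts of rank-1 lattices, Kronecker sequences and base-2 digital sequences. In each case, an $L^2$ error rate forces the same rate in $L^p$ for a sharp range of $p>2$ (Theorems 1 and 2). The usual estimator then obeys a CLT, and the usual CI is an AVCI, for **every** $c\in(0,1)$ (Theorem 3). The exponent of the *root-mean-square error* (RMSE) can thus be arbitrarily close to $\alpha_*$, whereas the thresholds above never let it exceed 1.

The integrand must be square-integrable. For lattices, its Fourier coefficients must also decay at some polynomial rate, and the variance rate must hold in probability along all integers $m$. "Typical" means almost every sequence, or all but a vanishing fraction of lattices, with an exceptional set that depends on $h$. Proposition 2 shows that such a restriction is needed for digital sequences.

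Several ingredients are borrowed. Randomly drawn generators underlie median QMC rules (Goda and L'Ecuyer 2022; Pan and Owen 2023). L'Ecuyer et al. (2024) study scrambling a net once and then only shifting it. Averaging an error bound over generators is classical (Niederreiter 1992, Chapter 5), and second-moment bounds for random dual nets appear in Goda et al. (2026). Deducing regularity from a quadrature rate has one-dimensional precedents (Rahman and Schmeisser 1990). Our main step is a converse of that kind. It adapts the larger sieve of Gallagher (1971) for lattices, and uses a bound of Dyer and Harman (1986) for Kronecker sequences.

Section 2 sets up the framework, and Section 3 gives a general condition for a CLT and AVCI. Section 4 states the moment bounds. Section 5 applies them and compares the results with earlier thresholds, and Section 6 concludes. The appendix contains the proofs.

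## 2 NOTATION AND FRAMEWORK

Fix $s\ge1$ and a square-integrable $h:[0,1)^s\to\mathbb R$ with integral $\mu$. The letter $K$ denotes positive constants that may change between occurrences.

### 2.1 Random Shifts

Let $\oplus$ be either coordinatewise addition modulo 1 or digitwise addition modulo 2. In the second case we treat points as strings of binary digits. Given points $\xi_0,\dots,\xi_{m-1}$ and independent uniform shifts $U_1,\dots,U_r$, with $r\ge2$, put

$$X_j=\frac1m\sum_{i=0}^{m-1}h(\xi_i\oplus U_j),\qquad \widehat\mu_{m,r}=\frac1r\sum_{j=1}^rX_j,\qquad \widehat\sigma_{m,r}^2=\frac1{r-1}\sum_{j=1}^r(X_j-\widehat\mu_{m,r})^2 .$$

The CI of level $\gamma\in(0,1)$ is $I_{m,r,\gamma}=[\widehat\mu_{m,r}\pm z_\gamma\widehat\sigma_{m,r}/\sqrt r]$, where $z_\gamma$ is the $(1+\gamma)/2$ quantile of $\mathcal N(0,1)$. Write $A_m=X_1-\mu$, $\|A_m\|_p=(\mathbb E|A_m|^p)^{1/p}$ and $\sigma_m=\|A_m\|_2$.

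Let $\chi_k$ be the characters for $\oplus$. These are $e^{2\pi\mathrm i\,k\cdot u}$, $k\in\mathbb Z^s$, in the first case, and the Walsh functions, $k\in\mathbb N_0^s$, in the second. Let $\widehat h(k)$ be the coefficients of $h$, and let $a_1\ge a_2\ge\cdots$ be the decreasing rearrangement of $(|\widehat h(k)|)_{k\ne0}$. Define

$$w_m(k)=\frac1m\sum_{i=0}^{m-1}\chi_k(\xi_i),\qquad Q_{m,q}=\Big(\sum_{k\ne0}|\widehat h(k)w_m(k)|^q\Big)^{1/q}.$$

### 2.2 Three Families of Point Sets

Each family has a generator and a set $\mathcal M$ of admissible sizes $m$.

- **(L) Rank-1 lattices.** Here $\xi_i=ig/m \bmod 1$, with $g$ uniform on $\{0,\dots,m-1\}^s$. Shifts are modulo 1, and $\mathcal M=\mathbb N$.
- **(K) Kronecker sequences.** Here $\xi_i=i\theta\bmod1$, with $\theta$ uniform on $[0,1)^s$. Shifts are modulo 1, and $\mathcal M=\mathbb N$.
- **(D) Digital sequences.** Coordinate $j$ of $\xi_i$ has digit vector $C_j\vec\imath \bmod 2$, where $\vec\imath$ lists the binary digits of $i$. The infinite matrices $C_1,\dots,C_s$ have independent fair bits. Shifts are digital, and $\mathcal M$ is either $\mathbb N$ or the powers of 2.

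We write $P_G$ and $\mathbb E_G$ for probability and expectation over the generator. The generator is drawn once and shared by all $r$ replicates. Every other probability or moment, including $\sigma_m$, refers to the shifts with the generator fixed.

### 2.3 Assumptions and Preliminary Results

**Assumption 1.A** The allocation satisfies $m_n\in\mathcal M$, $m_nr_n\le n$, $m_n\to\infty$ and $r_n\to\infty$.

**Assumption 1.B** Assumption 1.A holds with $m_n=n^{c+o(1)}$ and $r_n=n^{1-c+o(1)}$ for some $c\in(0,1)$.

The next condition is the standing hypothesis in equations (15) and (17) of Nakayama and Tuffin (2021).

**Assumption 2** As $m\to\infty$ in $\mathcal M$, $-\ln\sigma_m/\ln m\to\alpha_*\in(1/2,\infty)$.

For (K) and (D), this is a statement about the generator in use. For (L), the generator changes with $m$, and we mean convergence in $P_G$-probability to a constant. Only (L) needs the following condition, in which $|k|$ is the maximum norm.

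**Assumption 3** There are $K_0,\eta>0$ such that $|\widehat h(k)|\le K_0|k|^{-\eta}$ for all $k\ne0$.

The exponent $\eta$ may be arbitrarily small. It suffices that $\int|h(u\oplus x)-h(u)|\,du=O(|x|^\eta)$, as is true for indicators of convex sets.

As a function of $U_1$, the error $A_m$ has coefficients $\widehat h(k)w_m(k)$ for $k\neq0$, and mean zero. Parseval's identity, the Hausdorff-Young inequality and the monotonicity of $\ell^q$ norms give the following.

**Lemma 1** We have $\sigma_m=Q_{m,2}$. Also, $\|A_m\|_p\le Q_{m,q}$ whenever $2\le p<\infty$ and $0<q\le p/(p-1)$.

## 3 A GENERAL CONDITION FOR A CENTRAL LIMIT THEOREM AND A VALID CONFIDENCE INTERVAL

Consider the statistics

$$\frac{\widehat\mu_{m,r}-\mu}{\sigma_m/\sqrt r}\qquad\text{and}\qquad\frac{\widehat\mu_{m,r}-\mu}{\widehat\sigma_{m,r}/\sqrt r},\tag{1}$$

the second being set to 0 when $\widehat\sigma_{m,r}=0$. Let $\Delta_{m,r}$ be the largest of their two Kolmogorov distances to $\mathcal N(0,1)$ and the coverage error $|P(\mu\in I_{m,r,\gamma})-\gamma|$. Thus $\Delta_{m_n,r_n}\to0$ means that both CLTs hold and the CI is an AVCI. With $Y=A_m/\sigma_m$, let

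$$\Lambda_{m,r}=\mathbb E\big[Y^2\min(1,|Y|/\sqrt r)\big].$$

If $\sigma_m=0$, set $\Delta_{m,r}=\Lambda_{m,r}=1$. The next lemma collects known Berry-Esseen bounds.

**Lemma 2** There is an absolute constant $K$ such that $\Delta_{m,r}\le K\Lambda_{m,r}$. In particular, if $\sigma_m>0$ and $2<p\le3$, then

$$\Delta_{m,r}\le K\,(\|A_m\|_p/\sigma_m)^p\,r^{1-p/2}.\tag{2}$$

## 4 MOMENT BOUNDS FROM THE VARIANCE RATE

To apply (2), we need $\|A_m\|_p$ to decay about as fast as $\sigma_m$. We begin with lattices.

**Theorem 1** Consider family (L) under Assumption 3, and let $\alpha>1/2$. Suppose that for every $\varepsilon>0$, $P_G(\sigma_m>m^{-\alpha+\varepsilon})\to0$ as $m\to\infty$ through all integers. Then for every $p\in[2,\infty)$ with $1-1/p<\alpha$ and every $\varepsilon>0$, there is $\delta>0$ such that

$$P_G\big(\|A_m\|_p>m^{-\alpha+\varepsilon}\big)=O(m^{-\delta}).$$

For sequences, a single null set of generators suffices.

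**Theorem 2** Consider family (K) or (D), and fix $h\in L^2$. Almost every generator has the following property. If $\sigma_m\le m^{-\alpha+o(1)}$ along $\mathcal M$ for some $\alpha>1/2$, then

$$\|A_m\|_p\le m^{-\alpha+o(1)}\quad\text{along }\mathcal M$$

for every $p\in[2,\infty)$ with $1-1/p<\alpha$.

When $\alpha\ge1$, all finite $p\ge2$ are allowed. When $\alpha<1$, Example 1 below shows that the range of $p$ cannot be enlarged in either theorem.

## 5 ANALYSIS OF THE ALLOCATION $(m_n,r_n)$

Our main result allows every $c$ in Assumption 1.B. Define $\kappa=1/2$ if $\alpha_*\ge2/3$, and $\kappa=(2\alpha_*-1)/(2-2\alpha_*)>0$ otherwise.

**Theorem 3** Fix $h\in L^2$.

(a) In families (K) and (D), almost every generator has the following property. If Assumption 2 holds, then every allocation satisfying Assumption 1.B, with any $c\in(0,1)$, has

$$\Delta_{m_n,r_n}\le r_n^{-\kappa+o(1)}\to0 .$$

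(b) In family (L), suppose that Assumptions 2 and 3 hold. Then for every allocation satisfying Assumption 1.B, with any $c\in(0,1)$, and every $\varepsilon>0$,

$$P_G\big(\Delta_{m_n,r_n}\le r_n^{-\kappa+\varepsilon}\big)\to1 .$$

For such generators, the statistics in (1) are asymptotically standard normal and $I_{m_n,r_n,\gamma}$ is an AVCI. The RMSE is $n^{-v+o(1)}$, where $v=1/2+c(\alpha_*-1/2)$ increases to $\alpha_*$ as $c\uparrow1$.

In (b), the rate is assumed along all integers, but the sizes $m_n$ actually used may be primes or powers of 2. The conclusion persists if $g$ is restricted to a set with probability bounded away from zero, such as the better half under a figure of merit. By bounded convergence, the coverage averaged over $g$ also tends to $\gamma$.

### 5.1 Verifying the Rate Assumption

Applying Theorem 3 does not require the value of $\alpha_*$. The next result gives cases in which the limit exists.

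**Proposition 1** Let $\beta>1/2$.

(a) Suppose that $a_j=j^{-\beta+o(1)}$. Then Assumption 2 holds with $\alpha_*=\beta$ for almost every generator in (D) when $\mathcal M$ is the powers of 2. If $\beta\le1$, the same is true in (K) and (D) with $\mathcal M=\mathbb N$.

(b) In (L), suppose that $|\widehat h(k)|\le K\prod_i\max(1,|k_i|)^{-\beta}$. Suppose also that for all large $m$ and all $g$, some $k\ne0$ with $m\mid k\cdot g$ has $|\widehat h(k)|\ge m^{-\beta}/K$. Then Assumptions 2 and 3 hold, with $\alpha_*=\beta$.

**Example 1 (singularities).** Let $h(u)=\prod_iu_i^{\beta-1}$ with $1/2<\beta<1$. Then $|\widehat h(k)|=\Theta(\prod_i\max(1,|k_i|)^{-\beta})$. Proposition 1, with $k=(m,0,\dots,0)$ in part (b), gives $\alpha_*=\beta$ in (K) and (L). Since $X_1\ge h(U_1)/m$, we have $\|A_m\|_p=\infty$ whenever $1-1/p\ge\beta$.

**Example 2 (a probability).** Let $h$ be the indicator of a ball of radius $R$ inside the cube, with $s\not\equiv1\pmod4$. With $\phi=(s+1)\pi/4$, Bessel asymptotics give

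$$|\widehat h(k)|=K\|k\|_2^{-(s+1)/2}\big(|\cos(2\pi R\|k\|_2-\phi)|+o(1)\big).$$

As $\cos\phi\ne0$, the functions $\cos(x-\phi)$ and $\cos(2x-\phi)$ have no common zero. So for large $|k|$, one of $|\widehat h(k)|$ and $|\widehat h(2k)|$ has exact order $|k|^{-(s+1)/2}$. By Minkowski's theorem and taking a multiple, each lattice $\{k:m\mid k\cdot g\}$ contains a vector with $m^{1/s}\le|k|\le2m^{1/s}$. Hence $\alpha_*=(s+1)/(2s)$ in (K) and (L).

**Example 3 (baker's transformation).** Let $h(u)=f(1-|2u_1-1|,\dots,1-|2u_s-1|)$ with $f\in C^{2s}([0,1]^s)$. Let $f_1$ be the integral of $f$ over its last $s-1$ arguments, and suppose that $f_1'(0)\ne f_1'(1)$. Here $\widehat h(k)=\int f(y)\prod_i\cos(\pi k_iy_i)\,dy$. Integration by parts verifies Proposition 1(b) with $\beta=2$ and $k=(2m,0,\dots,0)$, so $\alpha_*=2$ in (L).

### 5.2 Comparisons with Earlier Thresholds

Table 1 lists the upper bounds on $c$ from Corollaries 2–6 of Nakayama and Tuffin (2021). Those corollaries cover general randomizations, while Theorem 3 covers typical members of three families. Within these families, Theorem 3 improves every entry except those in the first row at $\alpha_*=1$, which already equal 1.

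Table 1: Upper bounds on $c$.

| Condition | CLT | AVCI |
|---|---|---|
| Finite Hardy-Krause variation, low discrepancy | $1/(2\alpha_*-1)$ | $1/(4\alpha_*-3)$ |
| Bounded $h$ | $1/(2\alpha_*+1)$ | $1/(4\alpha_*+1)$ |
| Finite moment of order $2+b$ | $1/(2\alpha_*(1+2/b)+1)$ | $1/(4\alpha_*+1)$ if $b\ge2$ |
| Theorem 3 | $1$ | $1$ |

For a disk in Example 2, the supremum of the RMSE exponents with a guaranteed AVCI rises from $9/16$ to $3/4$. In Example 3 it rises from at most $4/5$ to 2. In Example 1 with $\beta=2/3$, the earlier corollaries give a CLT only for $c<1/5$, and no AVCI.

The next result explains why Theorem 3 has an exceptional set that depends on $h$.

**Proposition 2** Fix any base-2 digital sequence with distinct points, use digital shifts, and let $\mathcal M$ be the powers of 2. For every $\alpha>1/2$ there is a bounded $h$ satisfying Assumption 2 with $\alpha_*=\alpha$ for which the CLT and AVCI both fail whenever Assumption 1.B holds with $c>1/(2\alpha+1)$.

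Thus the earlier CLT threshold for bounded $h$ is sharp when the integrand is chosen after the sequence.

### 5.3 Arbitrarily Slow Growth of $r_n$ for Digital Nets

For digital nets we can also treat Assumption 1.A, without Assumption 2. Let $T(x)=\sum_{j>x}a_j^2$.

**Theorem 4** Consider family (D) with $m$ a power of 2, and suppose that $T(x)>0$ for all $x$. For every $\varepsilon>0$ and integer $L\ge1$,

$$\mathbb E_G[\Lambda_{m,r}]\le8\sqrt\varepsilon+\frac{8\,T(\varepsilon mr)}{T(Lm)}+\frac4L.\tag{3}$$

Suppose further that $T(Bx)\le T(x)/2$ for some $B>1$ and all large $x$. Then $\Delta_{m_n,r_n}\to0$ in $P_G$-probability under Assumption 1.A.

The last condition on $T$ holds if $a_j=\Theta(j^{-\beta}(\ln j)^\lambda)$ with $\beta>1/2$. It also holds if $a_j=\Theta(\exp(-bj^\lambda))$ with $b,\lambda>0$.

The requirement $r_n\to\infty$ cannot be dropped. For $h(u)=u_1$ we have $a_j=2^{-j-1}$, so $|A_m|\le2\sigma_m$. The first statistic in (1) is then bounded by $2\sqrt r$.

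## 6 CONCLUDING REMARKS

For random shifts of typical Kronecker and digital sequences, a polynomial variance rate better than Monte Carlo's validates the usual CI for every $c\in(0,1)$. The same is true for typical lattices under a weak decay condition. The results are asymptotic and hold for each fixed integrand. They do not certify a particular construction, such as Sobol' points or a component-by-component lattice. It remains to extend Theorem 4 to lattices and Kronecker sequences.

## A PROOFS

Call $v\in\mathbb Z^s$ a *direction* if its coordinates have greatest common divisor 1 and its first nonzero coordinate is positive. Every $k\ne0$ is uniquely $\pm jv$, with $j\ge1$ and $v$ a direction. Since $h$ is real, $|\widehat h(-k)|=|\widehat h(k)|$.

### A.1 Proof of Lemma 2

We use two published bounds for $r$ independent copies of a variable $Y$ with mean 0 and variance 1. The normalized sum (Chen and Shao 2001) and Student's statistic (Bentkus and Götze 1996) each have Kolmogorov distance to $\mathcal N(0,1)$ at most an absolute constant times

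$$\mathbb E[Y^2;|Y|>\sqrt r]+r^{-1/2}\,\mathbb E[|Y|^3;|Y|\le\sqrt r].$$

This quantity equals $\Lambda_{m,r}$.

Using the divisor $r-1$ instead of $r$ in the sample variance changes the distance by $O(1/r)$. This term is absorbed, because $\mathbb E[Y^2;|Y|\ge1/2]\ge3/4$ gives $\Lambda_{m,r}\ge3/(8\sqrt r)$. If the Studentized distance is $d$, then $P(\widehat\sigma_{m,r}=0)\le2d$, so the coverage error is at most $4d$. Finally, (2) follows from $\min(1,x)\le x^{p-2}$. ∎

### A.2 Proof of Theorem 1

For $j\ge1$, let $a_{j,1}\ge a_{j,2}\ge\cdots$ rearrange the numbers $|\widehat h(jv)|$ over all directions $v$, padded with zeros if $s=1$.

**Lemma 3** Under the hypotheses of Theorem 1, for each $\alpha'\in(0,\alpha)$ there is $K$ such that $a_{j,i}\le K(ji)^{-\alpha'}$ for all $i,j\ge1$.

*Proof.* Fix $\alpha''\in(\alpha',\alpha)$, and choose $B$ with $B(1-\alpha'/\alpha'')>2\alpha'/\eta$. For $x>1$, put $y=x^{\alpha'/\alpha''}$ and

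$$V=\{\text{directions }v:\ |\widehat h(jv)|>x^{-\alpha'}\}.$$

We claim that $|V|\le x/j$ for all $x\ge x_0$, where $x_0$ does not depend on $j$. We may assume that $V$ is nonempty. By Assumption 3, each $v\in V$ has $|v|\le H:=(K_0x^{\alpha'})^{1/\eta}$, so $V$ is finite.

If $m\ge y$ and $m\mid jv\cdot g$ for some $v\in V$, then $w_m(jv)=1$, and so $\sigma_m>x^{-\alpha'}\ge m^{-\alpha''}$. Hence, for large $x$ and uniformly in $j$,

$$P_G\big(m\text{ divides }jv\cdot g\text{ for some }v\in V\big)\le\frac1{1+B}\qquad\text{for all }m\ge y.\tag{4}$$

For $m=j$ this probability is 1, so $j<y$.

Take a prime $\ell\in(y/j,x/j]$ and set $m=j\ell$. Then $g\bmod\ell$ is uniform on $\mathbb F_\ell^s$. The event in (4) is $\{Z>0\}$, where $Z=\#\{v\in V:\ell\mid v\cdot g\}$. Let $D_\ell$ count the ordered pairs in $V^2$, including diagonal pairs, that are linearly dependent modulo $\ell$. Directions are nonzero modulo $\ell$, so

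$$\mathbb E_GZ=\frac{|V|}\ell,\qquad\mathbb E_GZ^2\le\frac{|V|^2}{\ell^2}+\frac{D_\ell}\ell .$$

The Cauchy-Schwarz inequality gives $P_G(Z>0)\ge(1+\ell D_\ell/|V|^2)^{-1}$. By (4), therefore,

$$D_\ell\ge B|V|^2/\ell.\tag{5}$$

Two distinct directions in $V$ have a nonzero $2\times2$ minor of absolute value at most $2H^2$. Every prime modulo which they are dependent divides that minor. The logarithms of these primes thus sum to at most $\ln(2H^2)$.

Multiply (5) by $\ln\ell$ and sum over the primes in $(y/j,x/j]$. The estimates of Mertens and Chebyshev state that $\sum_{\ell\le t}(\ln\ell)/\ell=\ln t+O(1)$ and $\sum_{\ell\le t}\ln\ell=O(t)$ for $t\ge1$. So for an absolute constant $K_1$,

$$B|V|^2\Big[\Big(1-\frac{\alpha'}{\alpha''}\Big)\ln x-K_1\Big]\le\sum_\ell D_\ell\ln\ell\le K_1|V|\frac xj+|V|^2\ln(2H^2).$$

Now $\ln(2H^2)=(2\alpha'/\eta)\ln x+O(1)$. By the choice of $B$, for large $x$ the left side is at least $|V|^2(\ln(2H^2)+K_1)$. This proves the claim.

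If $ji\ge2x_0$, take $x=ji/2$. Then $|V|<i$, so $a_{j,i}\le(ji/2)^{-\alpha'}$. For the finitely many remaining pairs $(j,i)$, use $a_{j,i}\le\|h\|_2$. ∎

Since $1-1/p<\alpha$, we can choose $q$ with $1/\alpha<q\le p/(p-1)$ and $1/q>\alpha-\varepsilon/2$. Take $\alpha'\in(1/q,\alpha)$ and put $t=\alpha'q>1$.

In family (L), $w_m(k)$ is the indicator of $m\mid k\cdot g$. For a direction $v$, the residue $v\cdot g\bmod m$ is uniform, so $\mathbb E_G[w_m(jv)]=\gcd(j,m)/m$. With $\tau(m)$ the number of divisors of $m$,

$$\sum_{j\ge1}j^{-t}\gcd(j,m)\le\sum_{d\mid m}d\sum_{i\ge1}(di)^{-t}\le\zeta(t)\tau(m).\tag{6}$$

Lemma 3 now gives

$$\mathbb E_G[Q_{m,q}^q]=2\sum_{j,i}a_{j,i}^q\,\frac{\gcd(j,m)}m\le\frac{K\tau(m)}m.\tag{7}$$

By Lemma 1 and Markov's inequality,

$$P_G(\|A_m\|_p>m^{-\alpha+\varepsilon})\le K\tau(m)\,m^{q(\alpha-\varepsilon)-1}\le K\tau(m)\,m^{-q\varepsilon/2}.$$

Since $\tau(m)=m^{o(1)}$, the theorem follows. ∎

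### A.3 Proof of Theorem 2

**Lemma 4** In families (K) and (D), almost every generator has both of the following properties.

(a) Let $q\in(0,2]$ be rational with $\sum_ja_j^q<\infty$, and with $q>1$ if $\mathcal M=\mathbb N$. Then $Q_{m,q}\le m^{-1/q+o(1)}$ along $\mathcal M$.

(b) For each rational $\delta>0$, $\sigma_m\ge(2/\pi)\,a_{\lceil(2m)^{1+\delta}\rceil}$ for all large $m$.

*Proof.* By countability, it suffices to treat one $q$ and one $\delta$. Throughout, $N=2^l$.

In (D), $\chi_k(\xi_i)=(-1)^{y_k\cdot\vec\imath}$, where $y_k=\sum_jC_j^{\mathsf T}\vec k_j \bmod 2$. Distinct nonzero binary vectors are linearly independent. Hence the $y_k$, $k\ne0$, are pairwise independent sequences of fair bits. The value $w_N(k)$ is the indicator that the first $l$ bits of $y_k$ vanish. On that event, $w_m(k)=1$ for all $m\le N$.

*Part (a).* In (D), $\mathbb E_G[Q_{N,q}^q]=N^{-1}\sum_ja_j^q$. To handle all sizes, we show that

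$$|w_m(k)|\le\min\big(1,1/(m\rho_k)\big)$$

for a variable $\rho_k$ that is uniform on $[0,1]$ and does not depend on $m$.

In (K), sum the geometric series and take $\rho_k=2\|k\cdot\theta\|$, where $\|\cdot\|$ is the distance to the nearest integer. In (D), let $\rho_k$ have binary digits $y_k$. If the first nonzero digit is in position $d$, the signs $\chi_k(\xi_i)$ alternate in blocks of length $2^{d-1}\le1/\rho_k$, which gives the bound.

For $q>1$, integration over $\rho_k$ yields

$$\mathbb E_G\Big[\sup_{m\ge N}Q_{m,q}^q\Big]\le\frac q{(q-1)N}\sum_ja_j^q.$$

For either choice of $\mathcal M$, Markov's inequality and the Borel-Cantelli lemma now apply. Almost surely, for all large $l$, we have $Q_{m,q}^q\le l^2/N$ for every $m\in\mathcal M\cap[N,2N)$. This proves (a).

*Part (b).* Put $J=\lceil N^{1+\delta}\rceil$. We may assume that $a_J>0$. Let $E_l$ be the event that some $k\ne0$ with $|\widehat h(k)|\ge a_J$ has $|w_m(k)|\ge2/\pi$ for all $m\le N$. On $E_l$, the inequality in (b) holds for $N/2<m\le N$. So it suffices to show that $\sum_lP_G(E_l^c)<\infty$.

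In (D), pairwise independence and Chebyshev's inequality give $P_G(E_l^c)\le N/J\le N^{-\delta}$.

In (K), choose a set $F$ of $\lceil J/2\rceil$ frequencies of the form $k=jv$, with $j\ge1$, $v$ a direction and $|\widehat h(k)|\ge a_J$. Put

$$\lambda=\frac1{2N},\qquad f(x)=\max(0,1-\|x\|/\lambda),\qquad Z=\sum_{k\in F}f(k\cdot\theta).$$

If $Z>0$, then some $k\in F$ has $\|k\cdot\theta\|<1/(2N)$. For this $k$ and all $m\le N$,

$$|w_m(k)|=\frac{|\sin(\pi mk\cdot\theta)|}{m|\sin(\pi k\cdot\theta)|}\ge\frac2\pi .$$

Thus $P_G(E_l^c)\le P_G(Z=0)$.

The Fourier coefficients of $f$ satisfy $0\le\widehat f(t)\le\widehat f(0)=\lambda$, and $\mathbb E_GZ=\lambda|F|$. Terms of $Z$ with different directions are uncorrelated. For $jv$ and $j'v$ with $j\ge j'$, put $d=\gcd(j,j')$ and $R=j/d$. The covariance of their terms is

$$\sum_{t\ne0}\widehat f(tj'/d)\,\widehat f(tR)\le\lambda\Big[\frac1R\sum_{i=0}^{R-1}f(i/R)-\lambda\Big]\le\frac\lambda R\le\lambda\,\frac{\gcd(j,j')}{\sqrt{jj'}}.$$

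The middle inequality holds because $f$ decreases with $\|x\|$, so the terms with $i\ne0$ in the Riemann sum contribute at most $\int_0^1f=\lambda$.

Dyer and Harman (1986) prove a bound implying that, for each $\varepsilon>0$ and every finite $S\subset\mathbb N$,

$$\sum_{j,j'\in S}\frac{\gcd(j,j')}{\sqrt{jj'}}\le K_\varepsilon|S|^{1+\varepsilon};$$

see also equation (4) of Aistleitner et al. (2015). Applying it in each direction bounds the variance of $Z$ by $K_\varepsilon\lambda|F|^{1+\varepsilon}$. Chebyshev's inequality gives

$$P_G(Z=0)\le K_\varepsilon|F|^{\varepsilon-1}/\lambda=O\big(N^{1-(1+\delta)(1-\varepsilon)}\big).$$

This is summable over $l$ when $\varepsilon$ is small. ∎

Fix a generator with the properties in Lemma 4, and suppose that $\sigma_m\le m^{-\alpha+o(1)}$ along $\mathcal M$. Apply (b) along the powers of 2. Since $a_j$ is decreasing and $\delta$ is arbitrary, we get $a_j\le j^{-\alpha+o(1)}$. Thus $\sum_ja_j^q<\infty$ for every $q>1/\alpha$.

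Suppose first that $\mathcal M=\mathbb N$ and $\alpha>1$. As in Owen (2016), write

$$h(\xi_{m-1}\oplus U_1)-\mu=mA_m-(m-1)A_{m-1}.$$

The right side tends to 0 in $L^2$, so $h$ is constant almost everywhere and the conclusion is trivial.

In all other cases, (a) applies to every rational $q\in(1/\alpha,p/(p-1)]$. Lemma 1 gives $\|A_m\|_p\le m^{-1/q+o(1)}$. Letting $q\downarrow1/\alpha$ completes the proof. ∎

### A.4 Proofs of Theorem 3 and Proposition 1

For Theorem 3, take $p\in(2,3]$ with $1-1/p<\alpha_*$. In (K) and (D), Theorem 2 and Assumption 2 give $\|A_m\|_p/\sigma_m\le m^{o(1)}$. In (L), Theorem 1 and Assumption 2 give $P_G(\|A_m\|_p\le m^\delta\sigma_m,\ \sigma_m>0)\to1$ for each $\delta>0$.

Assumption 1.B implies that $\ln m_n=O(\ln r_n)$. Hence (2) yields $\Delta_{m_n,r_n}\le r_n^{1-p/2+o(1)}$, where in (L) the $o(1)$ is in probability. The supremum of $p/2-1$ over the allowed $p$ is $\kappa$. ∎

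For Proposition 1(a), combine $\sigma_m\le Q_{m,q}$ with Lemma 4(a), and let $q\downarrow1/\beta$. Lemma 4(b) gives the matching lower bound.

For Proposition 1(b), the first hypothesis implies Assumption 3. It also gives $|\widehat h(jv)|\le Kj^{-\beta}\prod_i\max(1,|v_i|)^{-\beta}$. For $q\in(1/\beta,2]$, summing over $v$ and using (6) yields the bound in (7). Markov's inequality then gives the upper bound on $\sigma_m$. The second hypothesis gives $\sigma_m\ge m^{-\beta}/K$. ∎

### A.5 Proof of Proposition 2

The first $2^l$ points form a group $\Gamma_l$ under $\oplus$, and $\Gamma_{l+1}=\Gamma_l\cup(\Gamma_l\oplus\xi_{2^l})$. For $l\ge1$, put $p_l=2^{-2\alpha l}<1/2$.

A fundamental domain for $\Gamma_{l+1}$ has measure $2^{-l-1}$. Choose a subset of it with measure $2^{-l}p_l$, and let $B_l$ be the $\Gamma_l$-orbit of that subset. Then $B_l$ and $B_l\oplus\xi_{2^l}$ are disjoint, and each has measure $p_l$. Define

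$$f_l=l^{-2}\big(\mathbf 1_{B_l}-\mathbf 1_{B_l\oplus\xi_{2^l}}\big),\qquad h=\sum_{l\ge1}f_l .$$

The function $h$ is bounded, and $\mu=0$.

Averaging over $\Gamma_i$ is an orthogonal projection that fixes $f_l$ for $l\ge i$ and annihilates it for $l<i$. Hence the $f_l$ are orthogonal, and for $m=2^i$ with $i\ge1$,

$$A_m=\sum_{l\ge i}f_l(U_1),\qquad\sigma_m^2=2\sum_{l\ge i}l^{-4}p_l=m^{-2\alpha+o(1)},\qquad P(A_m\ne0)=O(m^{-2\alpha}).$$

If $c>1/(2\alpha+1)$, then $r_nm_n^{-2\alpha}\to0$. All replicates then equal $\mu$ with probability tending to 1. So both statistics in (1) tend to 0, and the coverage tends to $1\ne\gamma$. ∎

### A.6 Proof of Theorem 4

Let $W_j$ be the value of $w_m$ at the frequency corresponding to $a_j$. By the proof of Lemma 4, the $W_j$ are pairwise independent Bernoulli variables with mean $1/m$.

We first bound $\sigma_m$ from below. Put $b=a_{Lm}^2>0$ and $Z=\sum_j\min(a_j^2,b)W_j$, so that $Z\le\sigma_m^2$. Then $\mathbb E_GZ=Lb+T(Lm)/m$, and the variance of $Z$ is at most $b\,\mathbb E_GZ$. Chebyshev's inequality gives

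$$P_G\Big(\sigma_m^2<\frac{T(Lm)}{2m}\Big)\le\frac{4b}{\mathbb E_GZ}\le\frac4L.\tag{8}$$

When $\sigma_m>0$, write $Y=Y'+Y''$, where $Y'$ collects the Walsh terms with $j\le\varepsilon mr$. Put

$$S=\sum_{j\le\varepsilon mr}W_j,\qquad R=\sum_{j>\varepsilon mr}a_j^2W_j.$$

Then $\mathbb E[(Y')^2]\le1$ and $\mathbb E[(Y'')^2]=R/\sigma_m^2$. Also, $|Y'|\le\sqrt S$ by the Cauchy-Schwarz inequality. Since $|Y|\le2\max(|Y'|,|Y''|)$,

$$\Lambda_{m,r}\le\frac{8\,\mathbb E|Y'|^3}{\sqrt r}+4\,\mathbb E[(Y'')^2]\le8\sqrt{\frac Sr}+\frac{4R}{\sigma_m^2}.$$

We have $\mathbb E_GS\le\varepsilon r$ and $\mathbb E_GR=T(\varepsilon mr)/m$. Use $\Lambda_{m,r}\le1$ on the event in (8), and the last display off that event. Taking expectations proves (3).

Under the additional condition on $T$, iteration gives $T(\varepsilon m_nr_n)/T(Lm_n)\to0$ for fixed $\varepsilon$ and $L$. Let $n\to\infty$ in (3), then let $\varepsilon\to0$ and $L\to\infty$, and apply Lemma 2. ∎
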